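# BEYOND THE ORACLE: THE PRICE OF REMOVING CLASS-CONDITIONAL DISTRIBUTION SHIFT ONE CLASS AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In long-tailed recognition, scarce instances make the empirical class-conditional distribution (CCD) a poor substitute for the real one. The damage has been measured with an oracle that removes this shift. We ask whether a learner can guarantee that removing the shift of one more class never raises its balanced risk, whichever classes have been treated already. Call such a rise a reversal. For every profile of class counts, we determine up to a logarithmic factor the optimal trade-off between the largest reversal and the excess risk over an arbitrary base learner. When no class is very small, the answer is sharp up to constants: the product of the two quantities is the reciprocal of the harmonic mean of the class counts $n_j$. Reversals can be eliminated once the excess risk reaches the order $(\sum_j 1/n_j)^{1/2}$, and no sooner. At a fixed imbalance ratio, eliminating them at vanishing cost requires many more instances per class than there are classes.

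## 1 INTRODUCTION

Most long-tailed methods correct the imbalance of the label distribution (Cao et al., 2019; Kang et al., 2020; Menon et al., 2021). The work that introduced Distributionally Robust Augmentation (DRA; Anonymous, n.d.) isolates a second obstacle, the shift between empirical and real CCDs. Its *removing shift sampling* keeps the imbalanced label distribution but draws each class from a much larger pool. The resulting accuracy is read as an upper bound, and the gap is attributed mainly to tail classes.

Attribution to individual classes suggests a finer experiment: apply the oracle to a subset $I$ of the $L$ classes, and retrain. One would like all $2^L$ such experiments to be ordered, with a larger $I$ never giving a larger balanced risk. An arbitrary learner need not behave this way, while a constant classifier does so trivially. The question is how much accuracy must be given up to obtain the ordering.

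Existing wrappers solve the analogous problem for one growing sequence of datasets by keeping the previous model until a new one is significantly better (Viering et al., 2020; Mhammedi, 2021). Here a dataset has $|I|$ immediate predecessors, and one model must be at least as good as all of them. This changes the answer. Along a prescribed sequence the price decreases with $L$ at fixed class sizes. For all subsets together it increases with $L$.

Our contributions are the following.

- We prove a lower bound on reversals for every wrapper that competes with its base learner. It holds even when the oracle supplies the real CCDs (Theorem 1).
- We construct a black-box wrapper that matches this bound for every profile of counts, up to a logarithmic factor. At one end of its range it has no reversal at all (Theorem 2).
- We derive a product law that is sharp up to constants. At a fixed imbalance ratio, we also locate the tail count needed for reversal-free learning between $L$ and $L\log L$ (Corollaries 3 and 4).

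## 2 Related work

### 2.1 Long-tailed recognition

**Re-balancing and CCD shift.** Deferred re-weighting, decoupling and logit adjustment (Cao et al., 2019; Kang et al., 2020; Menon et al., 2021) all improve empirically when the shift of every class is removed (Anonymous, n.d.). Enlarging only some classes can behave differently: Shwartz-Ziv et al. (2023) observe that adding majority instances eventually lowers balanced accuracy. Our upper bound applies to all these methods, and to DRA, as base learners.

### 2.2 Monotone learning

**One sequence of datasets.** Pestov (2022) gives a consistent learner with monotone expected error. Bousquet et al. (2022) convert any classification learner into one with this property. Viering et al. (2020) and Mhammedi (2021), the closest results to ours, obtain monotonicity with high probability. Patil et al. (2022) monotonize asymptotic risk by cross-validation. These works concern a single sample size. Theorem 1 shows that the high-probability rates available for a sequence cannot extend to subsets of classes.

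**Borrowed tools.** Deliberately shrinking a classifier towards uniform guessing is an idea of Bousquet et al. (2022). Choosing slowly moving points from nested convex sets is the subject of convex body chasing (Bubeck et al., 2020), although we need only the standard quadratic regularizer. Lemma 6 is a weighted variant of known optimistic bounds (Srebro et al., 2010), proved by the sampling argument of Schapire et al. (1998). The form of (2) is familiar from Montgomery-Smith (1990). Our lower bound uses secret sharing (Shamir, 1979), in the way that encryption hides information in Hardt & Ullman (2014).

## 3 Class-wise shift removal in long-tailed recognition

### 3.1 Problem setup

Let $P=(P_1,\dots,P_L)$ be the real CCDs on a space $\mathcal X$, with $L\ge2$. A classifier $h$ predicts class $j$ at $x$ with probability $h_j(x)$. Its balanced risk is

$$R(h)=1-\frac1L\sum_{j\in[L]}E_{P_j}h_j.$$

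Class $j$ has $3n_j$ independent instances, where $n_1\ge\dots\ge n_L\ge1$. They are split equally among a training set and two hold-out sets $V,V'$. Write $\bar n=L/\sum_j n_j^{-1}$ for the harmonic mean. The letters $c,C$ denote positive absolute constants.

### 3.2 Removing shift for a subset of classes

The oracle extends the training sample of a class to $N^*\ge n_1$ independent instances. We allow $N^*=\infty$, which reveals the real CCD. Let $D_I$ be the training set after the oracle is applied to the classes in $I$. The original instances come first, so $D_I$ determines $D_{I_0}$ for every $I_0\subseteq I$.

A *base learner* returns $A_I=A(I,D_I)$. It may sample labels with any frequencies, as in removing shift sampling. A *wrapper* is any rule $M_I=M(I,D_I,V,V')$. Both may use a random seed shared across all $I$. The *excess risk* at $I$ is $R(M_I)-R(A_I)$, and the largest reversal is

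$$\operatorname{Rev}(M)=\max_{I\subseteq I'\subseteq[L]}\{R(M_{I'})-R(M_I)\}\ge0.\tag{1}$$

This random variable compares population risks on the data actually drawn. Our bounds involve a real parameter $\ell\in[1,L]$ and the quantity

$$\varepsilon_\ell=\min_{J\subseteq[L]}\Big\{1-\frac{|J|}{L}+\Big(\frac{\ell}{L}\sum_{j\in J}\frac1{n_j}\Big)^{1/2}\Big\}.\tag{2}$$

The term $1-|J|/L$ is the cost of giving up on the classes outside $J$.

### 3.3 Accurate learners must have reversals

**Theorem 1** *Let $L\ge4\cdot10^4$ and $\ell\in[1,L]$, and suppose $N^*>3n_j$ for all $j>L/4$. There are a finite space $\mathcal X$ and a base learner $A$ such that, for every wrapper $M$, some $P$ satisfies at least one of the following:*

*(a) $E[R(M_I)-R(A_I)]>c\,\varepsilon_\ell$ for some fixed $I$;*

*(b) with probability greater than $1/2$, there are $I$ and $j\notin I$ with $R(M_{I\cup\{j\}})>R(M_I)+c\,\varepsilon_\ell/\ell$.*

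The proof, in Appendix A.1, uses about $L\ell$ features. Each becomes available when the shifts of two particular classes are removed. The features help on average, so an accurate learner must use most of them, but the tail data cannot reveal which ones are harmful. We then find a subset that looks uniformly typical to the learner and at which one further removal unlocks mostly harmful features.

## 4 Regularized aggregation against reversals

### 4.1 Selecting a slowly moving mixture

Fix $\ell\in[1,L]$ and a nonempty $J\subseteq[L]$. Put

$$n_*=\min_{j\in J}n_j,\qquad s^2=\frac1L\sum_{j\in J}\frac1{n_j},\qquad \tau=s\sqrt\ell+\frac{\ell\log(e\ell)}{n_*},\qquad\eta=C_0\tau,$$

where $C_0$ is an absolute constant fixed in Appendix A.2. For a vector of functions $f=(f_j)_{j\in J}$, define

$$a(f)=\frac1L\sum_{j\in J}E_{P_j}f_j,\qquad\|f\|^2=\sum_{j\in J}\omega_jE_{P_j}f_j^2,\qquad\omega_j=\frac1{Ls^2n_j}.$$

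The weights $\omega_j$ sum to one. Let $\hat a$ and $\|\cdot\|_V$ be the empirical versions on $V$, and let $\tilde a$ be the empirical version of $a$ on $V'$.

Let $u$ be the classifier that guesses uniformly in $J$, and set

$$f_{I,j}=(A_I)_j-\frac1{|J|}\sum_{i\in J}(A_I)_i,\qquad K_I=\operatorname{conv}\big(\{0\}\cup\{f_{I_0}:I_0\subseteq I\}\big).$$

Every $g\in K_I$ has coordinates bounded by one in absolute value, and $u+g$ is a classifier with predictions in $J$. Since $u+f_I\ge A_I$ on the coordinates in $J$,

$$R(u+g)=1-\frac1L-a(g),\qquad R(u+f_I)\le R(A_I)+1-\frac{|J|}L.\tag{3}$$

The wrapper first finds a maximizer $g_I$ of

$$\Phi_I=\max_{g\in K_I}\big\{\hat a(g)-10\eta\|g\|_V^2\big\},\tag{4}$$

breaking ties by a fixed measurable rule. The mixture can move far only when $\Phi_I$ increases substantially.

### 4.2 Shrinking to a monotone target

The second hold-out set is used to scale the mixture down to a target that increases with $I$:

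$$T_I=\Phi_I-10\eta\Big(2-\frac{|I|}L\Big),\qquad M_I=\begin{cases}u,&T_I\le0,\\[2pt] u+\dfrac{T_I}{\max\{T_I,\tilde a(g_I)\}}\,g_I,&T_I>0.\end{cases}\tag{5}$$

Each output misses its target by a random error. Nearby mixtures have nearly the same error, and distant mixtures have well separated targets.

**Theorem 2** *For every base learner and every $P$, the wrapper (5) satisfies*

$$E\max_I\{R(M_I)-R(A_I)\}\le1-\frac{|J|}L+C\tau,$$

*and, with probability at least $1-e^{-L}$,*

$$\operatorname{Rev}(M)\le C\tau\Big(\frac1\ell-\frac1L\Big).$$

*In particular, $\ell=L$ gives no reversal. If $\varepsilon_\ell<1$, then $J$ can be chosen from the counts so that $1-|J|/L+\tau\le3\varepsilon_\ell\log(e\ell)$.*

If $\varepsilon_\ell=1$, a constant classifier has excess risk at most $\varepsilon_\ell$ and no reversal. Theorems 1 and 2 therefore match for every profile, up to the factor $\log(e\ell)$.

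## 5 The sharp trade-off

Assume the conditions on $L$ and $N^*$ in Theorem 1. Let $r^*(p)$ be the infimum of those $r\ge0$ for which every base learner has a wrapper satisfying, for all $P$,

$$\max_I E[R(M_I)-R(A_I)]\le p,\qquad\Pr(\operatorname{Rev}(M)\le r)\ge1/2.$$

**Corollary 3 (Product law)** *Suppose $n_L^2\ge\bar nL\log^2(eL)$. Then*

$$r^*(p)\asymp\frac1{p\,\bar n}\quad\text{for }\ \frac C{\sqrt{\bar n}}\le p\le c\sqrt{\frac L{\bar n}},\qquad\quad r^*(p)=0\quad\text{for }\ p\ge C\sqrt{\frac L{\bar n}}.$$

**Corollary 4 (Tail count)** *Let $L\to\infty$ with $n_1/n_L$ bounded. If $n_L/(L\log L)\to\infty$, then $r^*(p)=0$ for some $p\to0$. If $n_L=O(L)$, then there is a constant $p>0$ for which $r^*(p)\ge p/L$.*

**Remark 1** Three simpler procedures put these rates in context. Their guarantees follow from Hoeffding's inequality, since a hold-out estimate of $R$ has variance proxy of order $1/(L\bar n)$.

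1. Along one prescribed order of removals there are only $L+1$ models. Switching only after a significant improvement, as in Viering et al. (2020), avoids reversals at price $O(\sqrt{\log L/(L\bar n)})$. The price in Corollary 3 is larger by a factor of nearly $L$.
2. A learner that is handed its previous model can do the same along every order at price $O(\bar n^{-1/2})$. Requiring the output to depend only on the current data, as in a retraining ablation, costs a further factor of at least order $\sqrt L$.
3. Plain hold-out selection among the $A_{I_0}$, $I_0\subseteq I$, has excess risk and reversal $O(\bar n^{-1/2})$. This is the endpoint $\ell=1$ of the trade-off.

## 6 Conclusion

Class-wise shift removal can be made harmless for any base learner, and the price is governed by the sum of the reciprocal class counts. The result is a worst-case statement and does not contradict the gains observed on benchmarks. Our constants are not optimized, and the wrapper runs the base learner $2^{|I|}$ times. Whether the logarithmic factor is needed when some classes are very small remains open.

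## 7 Reproducibility statement

The paper reports no experiments. Equations (4) and (5) specify the method. Appendix A proves all results from the standard inequalities of Hoeffding, Bernstein, Chebyshev and Pinsker.

## References

Anonymous. Beyond re-balancing: Distributionally robust augmentation against class-conditional distribution shift in long-tailed recognition. Manuscript under double-blind review, n.d.

O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. In *COLT*, 2022.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

K. Cao, C. Wei, A. Gaidon, N. Arechiga, and T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. In *NeurIPS*, 2019.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *FOCS*, 2014.

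B. Kang, S. Xie, M. Rohrbach, Z. Yan, A. Gordo, J. Feng, and Y. Kalantidis. Decoupling representation and classifier for long-tailed recognition. In *ICLR*, 2020.

A. K. Menon, S. Jayasumana, A. S. Rawat, H. Jain, A. Veit, and S. Kumar. Long-tail learning via logit adjustment. In *ICLR*, 2021.

Z. Mhammedi. Risk monotonicity in statistical learning. In *NeurIPS*, 2021.

S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 109, 1990.

P. Patil, A. K. Kuchibhotla, Y. Wei, and A. Rinaldo. Mitigating multiple descents: A model-agnostic framework for risk monotonization. *arXiv:2205.12937*, 2022.

V. Pestov. A universally consistent learning rule with a universally monotone error. *JMLR*, 23, 2022.

R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

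A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

R. Shwartz-Ziv, M. Goldblum, Y. L. Li, C. B. Bruss, and A. G. Wilson. Simplifying neural network training under class imbalance. In *NeurIPS*, 2023.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NeurIPS*, 2010.

T. Viering, A. Mey, and M. Loog. Making learners (more) monotone. In *IDA*, 2020.

## A PROOFS

**Lemma 5** *Any $d\in[0,1]^L$ with $\sum_jn_jd_j^2\le L\ell$ has mean $\bar d\le\varepsilon_\ell$. There is such a $d$, nondecreasing in $j$, with $\varepsilon_\ell\le2\bar d$, for which $J=\{j:d_j<1\}$ satisfies*

$$1-\frac{|J|}L\le\bar d,\qquad\frac\ell L\sum_{j\in J}\frac1{n_j}\le\bar d^{\,2},\qquad\frac{\ell}{n_j}\le\bar d\quad(j\in J).$$

*Proof.* For the first claim, take any $J$, bound $d_j$ by one outside $J$, and apply Cauchy–Schwarz on $J$. For the second, take $d\equiv1$ if $\sum_jn_j\le L\ell$. Otherwise take $d_j=\min\{1,r/n_j\}$, with $r$ chosen so that $\sum_jn_jd_j^2=L\ell$. Since $n_jd_j\le r$, we get $\ell/r\le\bar d$. On $J$ we have $n_j>r$ and $1/n_j=d_j/r$. This gives the three inequalities, and the first two imply $\varepsilon_\ell\le2\bar d$. ∎

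**Lemma 6 (Norm transfer)** *Fix the functions $f_I$ independently of $V$. With probability at least $1-e^{-L}/4$, all $g,g'\in K_{[L]}$ satisfy*

$$s\|g-g'\|\le C\big(s\|g-g'\|_V+\tau/\ell\big).$$

*Proof.* View $f=(g-g')/2$ as a function on $J\times\mathcal X$. It is a convex combination of members of a fixed family of at most $(2^L+1)^2\le e^{2L}$ functions bounded by one. Let $\nu,\hat\nu$ be the probability measures that define $\|\cdot\|$ and $\|\cdot\|_V$. Each instance has weight at most $\beta=1/(Ls^2n_*^2)$ in $\hat\nu$.

For a fixed set $B$, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $Ee^{-\hat\nu(B)/\beta}\le e^{-\nu(B)/(2\beta)}$. Hence, with probability at least $1-e^{-x}$,

$$\nu(B)\le2\hat\nu(B)+2\beta x.\tag{6}$$

Put $\lambda=\log(e\ell)$, $t_i=2^{-i}$ and $k_i=\lceil18\lambda/t_i^2\rceil$ for $1\le i\le i_0=\lceil\log_2\sqrt\ell\rceil+1$. Apply (6), with $x=4Lk_i$, to all sets $\{|f'|>2t_i/3\}$ in which $f'$ is an average of $k_i$ members of the family. The total failure probability is at most $\sum_ie^{-2Lk_i}\le e^{-L}/4$.

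Now draw these $k_i$ members independently from the weights representing $f$. At each point, Hoeffding's inequality gives $\Pr(|f'-f|>t_i/3)\le2e^{-\lambda}\le1/\ell$. Averaging (6) over $f'$ yields

$$\nu(|f|>t_i)\le2\hat\nu(|f|>t_i/3)+3/\ell+8L\beta k_i.$$

Pointwise, $f^2\le t_{i_0}^2+4\sum_it_i^2\mathbf 1\{|f|>t_i\}$ and $\sum_it_i^2\mathbf 1\{|f|>t_i/3\}\le12f^2$. Since $i_0\le2\lambda$ and $t_i^2k_i\le19\lambda$,

$$\|f\|^2\le96\|f\|_V^2+5/\ell+C\lambda^2/(sn_*)^2.$$

Take square roots, multiply by $s$, and use $s/\sqrt\ell+\lambda/n_*=\tau/\ell$. ∎

### A.1 Proof of Theorem 1

**Construction.** Put $k=\lfloor L/4\rfloor$, $m=\lceil\ell/16\rceil$ and $\mu=10^{-3}$. Then $k\ge\max\{10^4,L/5\}$, $2m\le k$, $m\le\ell$ and $km\ge L\ell/80$.

Call the last $k$ classes *targets*, the preceding $2m$ classes *columns*, and the $k$ classes before those *rows*. All these classes have index above $L/4$. Give each target a distinct *partner* among the remaining classes. Every class left over is a point mass on its own point. A *cell* is a pair $(i,j)$ of a row and a column. With $d$ from Lemma 5, set $\delta_t=\mu^3d_t/20$ for each target $t$.

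We draw $P$ at random, using a large integer $Z$ and a large prime $\pi$.

- Each cell has an independent sign $\theta_{ij}$ with mean $\mu$.
- Each row $i$ has a table of independent uniform signs $\psi_i(j,z)$, and each column $j$ has such a table $\psi_j(i,z)$, where $z\in[Z]$. Put $\chi_{ij}(z)=\psi_i(j,z)\psi_j(i,z)$.
- The partner of $t$ is uniform on the points $(t,i,j,z,b)$, where $(i,j)$ is a cell, $z\in[Z]$ and $b=\pm1$. Target $t$ has density $1+\delta_t\theta_{ij}b\chi_{ij}(z)$ relative to its partner.
- Each row or column $i$ encodes its table as an element of $\mathbb F_\pi$. Let $Q_i$ be a uniform polynomial of degree at most $3n_i$ with this constant term. Then $P_i$ is uniform on the points $(i,x,Q_i(x))$, $x\ne0$.

Any $3n_i$ instances of a row or column are independent of its table. In contrast, $3n_i+1$ instances determine the table unless two values of $x$ coincide.

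The learner $A$ labels every point outside the cells correctly, which it can do by inspection. In a cell whose two tables it has recovered, it predicts $t$ if $b\chi_{ij}(z)=1$, and the partner otherwise. In other cells it chooses between the two by a fair coin.

**A formula for the risk.** We consider only sets $I$ of rows and columns. Let $\mathcal F$ be generated by the tables, the polynomials, the seed, and all data available at these sets. Put $\Delta=\sum_t\delta_t$, $\kappa=\Delta/(4kmL)$, and

$$y_{I,ij}=\frac2\Delta\sum_t\delta_t\,E_{z,b}\big[(M_I)_t(t,i,j,z,b)\,b\chi_{ij}(z)\big]\in[-1,1],$$

where $z,b$ are uniform. Expanding the target densities gives

$$1-R(M_I)=1-\frac kL+\kappa S_I,\qquad S_I=\langle\theta,y_I\rangle-w_I.$$

Here $w_I\ge0$ accounts for errors outside the cells and for predictions inside them that are neither target nor partner. Both $y_I$ and $w_I$ are $\mathcal F$-measurable. Since $d$ is nondecreasing, $\Delta\ge\mu^3k\bar d/20$, so

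$$\kappa km\ge\mu^3\varepsilon_\ell/800.\tag{7}$$

Call a cell *visible* at $I$ if its row and column both lie in $I$, and *hidden* otherwise. Let $\mathbf 1_I$ be the indicator vector of the visible cells. Given the wrapper's input, the signs $\chi_{ij}(z)$ of a hidden cell remain independent and uniform at all $z$ absent from the target samples. Thus $E|y_{I,ij}|\le Z^{-1/2}+3\sum_tn_t/Z$ for such a cell. Choose $Z$ so that, for every wrapper,

$$E\sum_{(i,j)\text{ hidden}}|y_{I,ij}|\le\mu^3.\tag{8}$$

The corresponding score of $A$ is $\langle\theta,\mathbf 1_I\rangle$ unless decoding fails. Choose $\pi$ large enough to encode the tables and to make failures change the expected score by at most $\mu^3$.

**The signs remain uncertain.** The likelihood factorizes over cells. Hence, given $\mathcal F$, the $\theta_{ij}$ are independent, with some means $\bar\theta_{ij}$.

An instance of target $t$ falls in a given cell with probability $1/(2km)$. When it does, flipping that cell's sign contributes divergence $\delta_t\log\frac{1+\delta_t}{1-\delta_t}\le4\delta_t^2$. By convexity, the divergence between the laws of $\mathcal F$ under $\theta_{ij}=\pm1$ is at most $6\sum_tn_t\delta_t^2/(km)\le2\mu^6$. By Bayes' formula, $E|\bar\theta_{ij}-\mu|$ is at most the total variation distance between these laws. Pinsker's inequality gives

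$$E|\bar\theta_{ij}-\mu|\le\mu^3,\qquad E|\bar\theta_{ij}|\le2\mu.\tag{9}$$

**An accurate wrapper uses most visible cells.** Suppose that, with $c=\mu^6/800$, neither (a) nor (b) holds for any $P$. Average over $P$ and use (7). For every $I$,

$$E[\langle\theta,\mathbf 1_I\rangle-S_I]\le2\mu^3km.$$

Moreover, the event $\mathcal M=\{S_{I\cup\{j\}}-S_I\ge-\mu k\text{ for all }I,j\}$ has probability at least $1/2$.

Put $r_I=y_I-\mathbf 1_I$. The left side of the last display equals $E[w_I-\langle\bar\theta,r_I\rangle]$. On visible cells $r_{I,ij}\in[-2,0]$, so $-\bar\theta_{ij}r_{I,ij}\ge\mu|r_{I,ij}|-2|\bar\theta_{ij}-\mu|$. On hidden cells $-\bar\theta_{ij}r_{I,ij}\ge\mu|r_{I,ij}|-2|y_{I,ij}|$. By (8) and (9), $E[w_I+\mu\|r_I\|_1]\le8\mu^3km$. Using also $\|r_I\|_2^2\le2\|r_I\|_1$ and $2m\le k$,

$$Ew_I\le8\mu^3km,\qquad E\|r_I\|_1\le8\mu^2km,\qquad E\|r_I\|_2\le3\mu k.\tag{10}$$

**A typical subset with harmful cells.** By conditional independence, we may enlarge the probability space with independent uniform variables $U_{ij}\in[0,1]$, independent of $\mathcal F$, such that

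$$\theta_{ij}=-1\iff U_{ij}\le(1-\bar\theta_{ij})/2.$$

Independently, order the columns uniformly at random and draw $q$ uniformly from $\{m+1,\dots,2m\}$. Let $B_q$ consist of the first $q$ columns, and let $j$ be the $q$-th. Define

$$W=\{i:U_{ij}\le1/3\},\qquad I=W\cup B_{q-1},\qquad I'=I\cup\{j\}.$$

The set $W$ is independent of $\mathcal F$, the ordering and $q$ jointly. Thus (8) and (10) also hold for these random $I,I'$. Put

$$v=y_{I'}-y_I=\mathbf 1_{W\times\{j\}}+r_{I'}-r_I,\qquad\text{so that}\qquad E\|v\|_2\le\sqrt k+6\mu k.$$

Let $\mathcal G=\{\Pr(\mathcal M\mid\mathcal F)\ge1/4\}$ and $\mathcal M'=\mathcal M\cap\mathcal G$. Then $\Pr(\mathcal M')\ge1/4$. With $\bar S_I=\langle\bar\theta,y_I\rangle-w_I$, decompose

$$S_{I'}-S_I=(\bar S_{I'}-\bar S_I)+X_{\rm off}+X_{\rm on},$$

where $X_{\rm off}$ and $X_{\rm on}$ are the parts of $\langle\theta-\bar\theta,v\rangle$ outside and inside column $j$. We bound the three terms on $\mathcal M'$.

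*The mean term.* For any fixed adjacent pair of sets, $\langle\theta-\bar\theta,v\rangle$ has conditional variance at most $\|v\|_2^2$. By Chebyshev's inequality, on $\mathcal G$ every such pair satisfies $\bar S_{I'}-\bar S_I\ge-\mu k-2\|v\|_2$. Hence

$$E[\mathbf 1_{\mathcal M'}(\bar S_{I'}-\bar S_I)]\le E[\mathbf 1_{\mathcal G}(\bar S_{I'}-\bar S_I)]+\mu k+2E\|v\|_2.$$

By the independence of $W$, the expectation on the right telescopes over $q$. It equals

$$\frac1mE\big[\mathbf 1_{\mathcal G}(\bar S_{W\cup B_{2m}}-\bar S_{W\cup B_m})\big]\le\frac{2E\|\bar\theta\|_1+Ew_{W\cup B_m}}m\le9\mu k.$$

*Outside the column.* Given $\mathcal F$, the ordering, $q$ and $W$, the signs outside column $j$ are still independent with means $\bar\theta$. Therefore $E|X_{\rm off}|\le E\|v\|_2$.

*Inside the column.* If $i\in W$, then either $\theta_{ij}=-1$ or $\bar\theta_{ij}>1/3$. In both cases $\theta_{ij}-\bar\theta_{ij}\le-1+6|\bar\theta_{ij}|$. Thus

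$$X_{\rm on}\le-|W|+6\sum_i|\bar\theta_{ij}|+2\sum_i\big(|r_{I',ij}|+|r_{I,ij}|\big).$$

Given $I'$ and $\mathcal F$, the column $j$ is uniform among more than $m$ columns. So (10) gives $E\sum_i|r_{I',ij}|\le8\mu^2k$. Column $j$ is hidden at $I$, so (8) gives $E\sum_i|r_{I,ij}|\le\mu^3$. Finally, $|W|$ is binomial with mean $k/3$, so $E[\mathbf 1_{\mathcal M'}|W|]\ge k/12-\sqrt k$. Together with (9),

$$E[\mathbf 1_{\mathcal M'}X_{\rm on}]\le-k/12+\sqrt k+13\mu k.$$

Adding the three bounds,

$$-\mu k\le E[\mathbf 1_{\mathcal M'}(S_{I'}-S_I)]\le-k/12+4\sqrt k+41\mu k.$$

For $\mu=10^{-3}$ and $k\ge10^4$ this implies $1/12\le0.082$, a contradiction. ∎

### A.2 Proof of Theorem 2

Condition on $D_{[L]}$ and the seed, so that all $f_I$ are fixed. Write

$$\xi=\sup_{g\in K_{[L]}}|\hat a(g)-a(g)|,\qquad\tilde a_I=\tilde a(g_I),\qquad\xi_I=\tilde a_I-a(g_I),\qquad G_I=1-\frac1L-R(M_I).$$

**Concentration.** For a fixed $f$ bounded by one, a hold-out estimate of $a(f)$ is sub-Gaussian with variance proxy $s^2/L$. The supremum defining $\xi$ is attained at one of the $2^L$ functions $f_I$, and the $2^L$ functions $g_I$ are independent of $V'$. Hence $\xi$ and $\max_I|\xi_I|$ have expectation at most $Cs$, and each is at most $Cs$ with probability at least $1-e^{-L}/4$.

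Given $V$, the estimate $\tilde a(g_{I'}-g_I)$ has variance at most $s^2\|g_{I'}-g_I\|^2/L$. Its summands are bounded by $2/(Ln_*)$. Bernstein's inequality and a union bound over $4^L$ pairs give, with probability at least $1-e^{-L}/4$,

$$|\xi_{I'}-\xi_I|\le C\big(s\|g_{I'}-g_I\|+1/n_*\big)\quad\text{for all }I,I'.$$

Put $\zeta=\|g_{I'}-g_I\|_V$. We have $s\le\tau/\sqrt\ell$, $1/n_*\le\tau/\ell$ and $2\zeta/\sqrt\ell\le\zeta^2+1/\ell$. Combine these with Lemma 6. For a sufficiently large absolute $C_0$, with probability at least $1-e^{-L}$, all pairs satisfy

$$\xi\le\frac\eta{\sqrt\ell},\qquad|\xi_I|\le\frac\eta{\sqrt\ell},\qquad|\xi_{I'}-\xi_I|\le\eta\Big(\zeta^2+\frac1\ell\Big).\tag{11}$$

The concentration bounds hold for any $V$-measurable choice of the $g_I$ in $K_{[L]}$, so this choice of $C_0$ is not circular.

**Excess risk.** This step does not use (11). Testing (4) with $f_I$ gives $T_I\ge a(f_I)-\xi-30\eta$. There are three cases.

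- If $T_I\le0$, then $G_I=0\ge T_I$.
- If $0<T_I\le\tilde a_I$, then $G_I=T_I(1-\xi_I/\tilde a_I)\ge T_I-|\xi_I|$.
- Otherwise $G_I=a(g_I)\ge\Phi_I-\xi\ge T_I-\xi$.

In every case $G_I\ge a(f_I)-30\eta-2\xi-|\xi_I|$. By (3), taking the maximum over $I$ and then the expectation proves the first bound.

**Reversals.** Assume (11). Then

$$\tilde a_I\ge\hat a(g_I)-2\eta\ge\Phi_I-2\eta\ge T_I+8\eta.\tag{12}$$

Whenever $T_I>0$, it follows that $G_I=T_I(1-\xi_I/\tilde a_I)$ and $|\xi_I|/\tilde a_I\le1/8$. In particular, every $G_I$ is nonnegative.

Let $I\subsetneq I'$. If $T_I\le0$, then $G_{I'}\ge0=G_I$ and there is no reversal. Suppose $T_I>0$, and put $\Gamma=\Phi_{I'}-\Phi_I$. The point $g_{I'}$ maximizes a concave quadratic over a convex set containing $g_I$. Therefore

$$\Gamma\ge10\eta\zeta^2,\qquad T_{I'}-T_I\ge\Gamma+10\eta/L.\tag{13}$$

Now write

$$G_{I'}-G_I=(T_{I'}-T_I)\Big(1-\frac{\xi_{I'}}{\tilde a_{I'}}\Big)-T_I\Big(\frac{\xi_{I'}-\xi_I}{\tilde a_{I'}}+\frac{\xi_I(\tilde a_I-\tilde a_{I'})}{\tilde a_I\tilde a_{I'}}\Big).\tag{14}$$

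The first term is at least $\frac78(\Gamma+10\eta/L)$. For the second, use $\hat a(g_I)=\Phi_I+10\eta\|g_I\|_V^2$, the bound $\|g_I\|_V\le1$, and (11) to get

$$|\tilde a_{I'}-\tilde a_I|\le\Gamma+20\eta\zeta+4\eta/\sqrt\ell.$$

By (12), both denominators $\tilde a_I,\tilde a_{I'}$ are at least $\max\{T_I,8\eta\}$. The second term of (14) therefore has absolute value at most

$$\eta\Big(\zeta^2+\frac1\ell\Big)+\frac{\Gamma+20\eta\zeta+4\eta/\sqrt\ell}{8\sqrt\ell}\le\frac\Gamma8+\frac94\eta\zeta^2+\frac{11\eta}{4\ell}\le\frac7{20}\Gamma+\frac{3\eta}\ell,$$

where the last step uses (13). Hence $G_{I'}-G_I\ge3\eta/L-3\eta/\ell$, which proves the second bound.

Finally, if $\varepsilon_\ell<1$, the set $J$ of Lemma 5 is nonempty. It satisfies $1-|J|/L+\tau\le\bar d\,(2+\log(e\ell))\le3\varepsilon_\ell\log(e\ell)$. ∎

### A.3 Proof of Corollary 3

The vector $d_j=\sqrt{\ell\bar n}/n_j$ lies in $[0,1]^L$ and satisfies $\sum_jn_jd_j^2=L\ell$. Lemma 5 and the choice $J=[L]$ in (2) give $\varepsilon_\ell=\sqrt{\ell/\bar n}$. The assumption also gives $\tau\le2\varepsilon_\ell$ for this $J$.

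Theorem 2 then provides excess risk at most $C\varepsilon_\ell$ with reversal at most $C\varepsilon_\ell(1/\ell-1/L)$. Taking $\ell=p^2\bar n/C^2$ yields $r^*(p)\le C^2/(p\bar n)$, and taking $\ell=L$ yields the claim of zero reversal. Theorem 1 with $\ell=p^2\bar n/c^2$ yields $r^*(p)\ge c^2/(p\bar n)$. Both choices of $\ell$ lie in $[1,L]$ on the stated range. ∎

### A.4 Proof of Corollary 4

Take $\ell=L$. With $J=[L]$ we have $\tau\le\sqrt{L/n_L}+L\log(eL)/n_L$, so Theorem 2 proves the first claim. For the second, Lemma 5 with $d_j\equiv\min\{1,\sqrt{L/n_1}\}$ shows that $\varepsilon_L$ is bounded away from zero when $n_1=O(L)$. Apply Theorem 1 with any positive constant $p\le c\inf_L\varepsilon_L$. ∎
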